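\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\PO}{\mathbb P_\Omega}
\newcommand{\PP}{\mathbb P_\Omega^+}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Exact catalysis requires uncountably many second laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A catalyst enlarges the set of transitions allowed by majorization. The resulting order, trumping, is characterized by a continuum of entropic inequalities. Hack, Braun and Gottwald showed that no finite family of second laws can replace them and asked whether a countable one can. We show that, on any finite state space with at least four elements, characterizing trumping takes continuum many functions, however irregular they may be. We also show that none of the known inequalities can be omitted there, as conjectured by Klimesh. Both results extend to catalytic thermo-majorization and to Blackwell dominance in large samples, where three elements suffice if the reference distribution is not uniform. We then determine what remains at finite accuracy. For distributions of $N\geq2$ spins with all probabilities at least $2^{-\kappa N}$, where $\kappa>1$ is fixed, the number of second laws needed to decide trumping up to work $\eps kT$, $0<\eps\leq1$, is of exact order $\sqrt{N\log N/\eps}$. Lastly, without a catalyst, thermo-majorization needs exactly one monotone for each distinct non-trivial subset sum of the Gibbs weights. For generic weights on $n$ levels, this is $2^n-2$.
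\end{abstract}

\section{Introduction}

In macroscopic thermodynamics, one function decides which transitions are possible. For small systems, this role is taken by majorization and, in the presence of a heat bath, by thermo-majorization \cite{ruch,HO}. If a catalyst may take part in the process and has to be returned exactly, majorization is replaced by \emph{trumping} \cite{JP,DK}. Klimesh \cite{klimesh07} and Turgut \cite{turgut} characterized trumping by one inequality of R\'enyi type for each real number. The thermal versions of these inequalities are known as the second laws of quantum thermodynamics \cite{brandao}.

A system with four levels has only three degrees of freedom, so one may suspect that a better choice of functions would give a much shorter list. Hack, Braun and Gottwald \cite{HBG} showed that the list cannot be finite if each function has to change strictly along every irreversible transition. Their obstruction, however, is already present in ordinary majorization. There, countably many such functions suffice, and finitely many do once strictness is dropped. It thus remained unclear whether a catalyst increases the number of laws at all. In particular, \cite{HBG} left open whether trumping has a countable family of second laws, as well as Klimesh's conjecture \cite{klimesh04} that no proper subset of his inequalities suffices.

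Our aim is to count the laws. The main result (Theorem \ref{thm:continuum}) is that, with at least four levels, any family of functions that characterizes trumping has at least the cardinality of the continuum. No continuity, additivity or strictness is assumed. On the way, we prove Klimesh's conjecture for every number of levels from four on (Theorem \ref{thm:klimesh}). For the thermal version of trumping with non-constant energies, both results hold from three levels on.

These statements concern exact transitions, so we also ask how many laws are needed when a small amount of work may be supplied. We find the answer up to a constant factor, simultaneously in the accuracy and in the system size, for spin systems whose probabilities are at worst exponentially small (Theorem \ref{thm:accuracy}). For comparison, we compute the exact number of monotones that thermo-majorization needs without a catalyst (Theorem \ref{thm:thermo}).

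Section \ref{sec:example} explains the mechanism behind our lower bounds in a simple example. Section \ref{sec:setting} introduces the catalytic orders and discusses earlier work. We prove the results on exact catalysis in Sections \ref{sec:klimesh} and \ref{sec:continuum}, treat finite accuracy in Section \ref{sec:accuracy} and remove the catalyst in Section \ref{sec:thermo}. Section \ref{sec:applications} contains applications.

\section{Example: Sliding parabolas}
\label{sec:example}

Let $\preceq$ be a preorder, where $p\preceq q$ means that the transition from $q$ to $p$ is possible. A real function $g$ is a \emph{monotone} if $p\preceq q$ implies $g(p)\leq g(q)$. It is \emph{strict} if, in addition, $g(p)<g(q)$ whenever $p\preceq q$ and $q\not\preceq p$. A family $(g_i)_{i\in I}$ is a \emph{multi-utility} if
\[
p\preceq q\iff g_i(p)\leq g_i(q)\quad\text{for all }i\in I.
\]
Following \cite{HBG}, we call $(-g_i)_{i\in I}$ a \emph{family of second laws} if $(g_i)_{i\in I}$ is a multi-utility made of strict monotones. A lower bound for multi-utilities is therefore also one for families of second laws.

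Consider real functions of a variable $s$, and allow a transition between two different ones when the target lies strictly below the source everywhere. Let $p_t(s)=-(s-t)^2$ and $q_t(s)=(s-t)^2$. The parabolas $p_t$ and $q_t$ touch, so the transition from $q_t$ to $p_t$ is forbidden. If either one slides sideways, they separate and the transition is allowed. Such a configuration is called a \emph{standard example} \cite{DM}, and it is familiar from the causal order of Minkowski space \cite{meyer}. By the following classical observation, each of its forbidden transitions needs its own monotone.

\begin{lemma}
\label{lem:standard}
If $p_t\preceq q_{t'}$ for all $t\neq t'$ in some index set, then a monotone $g$ satisfies $g(p_t)>g(q_t)$ for at most one index $t$.
\end{lemma}

\begin{proof}
Two such indices would give $g(p_t)>g(q_t)\geq g(p_{t'})>g(q_{t'})\geq g(p_t)$.
\end{proof}

Our task is to make the R\'enyi entropies of a fixed finite system, viewed as functions of their order, behave like these parabolas.

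\section{The second law in the presence of a catalyst}
\label{sec:setting}

\subsection{Three catalytic orders}

Let $\Omega=\{1,\dots,n\}$. We write $\PO$ for the distributions on $\Omega$ and $\PP$ for those with full support, and we fix a reference distribution $d\in\PP$. Logarithms are natural.

We say $q$ \emph{$d$-majorizes} (or thermo-majorizes) $p$, and write $p\preceq_dq$, if $p=Mq$ for a stochastic matrix $M$ with $Md=d$. For uniform $d$, this is majorization. It is well known \cite{ruch,HO} that $p\preceq_dq$ holds if and only if
\begin{equation}
\label{eq:K}
K_{p,q}(x)\coloneqq\sum_i\big[(q_i-xd_i)_+-(p_i-xd_i)_+\big]\geq0\quad\text{for all }x\geq0.
\end{equation}
Throughout, $\preceq_*$ denotes any one of the following preorders on $\PO$.
\begin{enumerate}[label=(\itshape\roman*)]
\item \emph{Catalytic $d$-majorization}: $p\otimes\chi\preceq_{d\otimes e}q\otimes\chi$ for some distributions $\chi,e$ on a finite set, where $e$ has full support.
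\item \emph{Trumping}, denoted by $\preceq_T$: the same, with $d$ and $e$ uniform.
\item \emph{Dominance in large samples}: $p^{\otimes k}\preceq_{d^{\otimes k}}q^{\otimes k}$ for all large $k$.
\end{enumerate}
Each of them contains $\preceq_d$ and is contained in $(i)$. For $(iii)$, the latter follows by taking $\chi=\frac1k\bigoplus_{j=0}^{k-1}p^{\otimes j}\otimes q^{\otimes(k-1-j)}$ and $e=\frac1k\bigoplus_{j=0}^{k-1}d^{\otimes(k-1)}$, as in \cite{duan}.

We call the numbers $p_i/d_i$ the \emph{ratios} of $p$. A catalyst cannot help to raise the largest ratio or to lower the smallest one. If $n=2$, or if $n=3$ and $d$ is uniform, these two numbers determine $\preceq_d$, so $\preceq_*$ equals $\preceq_d$ (cf.\ \cite{JP,CO}). We call $d$ \emph{admissible} in the remaining cases, that is, if
\[
n\geq4,\qquad\text{or}\qquad n=3\text{ and $d$ is not uniform.}
\]

\subsection{The R\'enyi inequalities}

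For $p\in\PP$ and $s\in\R$, let
\begin{equation}
\label{eq:F}
F_s(p)\coloneqq\frac{\sum_id_i(p_i/d_i)^s-1}{s(s-1)}
=\sum_id_i\int_1^{p_i/d_i}\Big(\frac{p_i}{d_i}-x\Big)x^{s-2}\,dx.
\end{equation}
The second expression also covers $s=0,1$ and shows that $F_s(p)$ is smooth in $(s,p)$. For $p,q\in\PP$, the function $K_{p,q}$ has compact support in $(0,\infty)$ and second derivative $\sum_id_i(\delta_{q_i/d_i}-\delta_{p_i/d_i})$. Integrating by parts twice gives
\begin{equation}
\label{eq:mellin}
F_s(q)-F_s(p)=\int_0^\infty K_{p,q}(x)\,x^{s-2}\,dx.
\end{equation}
For $s>1$, both formulas hold on all of $\PO$.

If $d$ is uniform, then $F_s$ is an increasing function of Klimesh's $f_s$ and, for $s>0$, a decreasing function of the R\'enyi entropy
\begin{equation}
\label{eq:H}
H_s(p)=\frac{\log\sum_ip_i^s}{1-s}=\log n-\frac{\log\big(1+s(s-1)F_s(p)\big)}{s-1}.
\end{equation}
We define $H_0,H_1,H_\infty$ by continuity. The Klimesh--Turgut theorem \cite[Theorem 2]{klimesh07}, \cite{turgut} states that, if $p$ has full support and is not a permutation of $q$, then
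\begin{equation}
\label{eq:KT}
p\preceq_Tq\iff F_s(p)<F_s(q)\quad\text{for all }s\in\R.
\end{equation}
Here, $F_s(q)=\infty$ if $s\leq0$ and $q$ has a zero entry.

We call a pair $(p,q)$ \emph{nested} if all ratios of $p$ lie strictly between the smallest and the largest ratio of $q$. The next lemma collects the known facts that we need for general $d$.

\begin{lemma}
\label{lem:criterion}
Let $p,q\in\PP$.
\begin{enumerate}[label=(\alph*)]
\item If $p\preceq_*q$, then $F_s(q)-F_s(p)$ is either positive for all $s$ or zero for all $s$. Moreover, $F_2$ is a strict monotone on all of $\PO$.
\item If $(p,q)$ is nested and $F_s(p)<F_s(q)$ for all $s\in\R$, then $p\preceq_*q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a catalyst $(\chi,e)$. By \eqref{eq:K}, the continuous function $K(x)=\sum_{\chi_j>0}\chi_jK_{p,q}(xe_j/\chi_j)$ is non-negative. By \eqref{eq:mellin},
\[
\int_0^\infty K(x)x^{s-2}\,dx=\big(F_s(q)-F_s(p)\big)\sum_{\chi_j>0}\chi_j^se_j^{1-s}.
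\]
The two alternatives correspond to $K\not\equiv0$ and $K\equiv0$. For $s>1$, this argument applies on all of $\PO$. Thus, $p\preceq_*q$ and $F_2(p)=F_2(q)$ imply $F_s(p)=F_s(q)$ for all $s>1$. The ratios of $p$ and $q$ then have the same law under $d$, so $q\preceq_dp$.

(b) For trumping, use \eqref{eq:KT}. For large samples, this is the theorem of Mu, Pomatto, Strack and Tamuz \cite[Theorem 1]{MPST}. Their hypotheses are that the extreme ratios of $p$ and $q$ differ and that the R\'enyi divergences $D_t(\cdot\|d)$ and $D_t(d\|\cdot)$ are strictly ordered for all $t>0$. These divergences are increasing functions of $F_t$ and $F_{1-t}$, respectively. The case of catalytic $d$-majorization follows by inclusion.
\end{proof}

\subsection{Counting second laws in the literature}

The closest result is \cite[Corollary 2]{HBG}, which excludes finite characterizations of trumping by strict inequalities for $n\geq3$. It does not exclude finite multi-utilities, since for $n=3$ there is one. Other lower bounds concern non-catalytic orders. Gour \cite{gour05} showed that no finite set of conditions of a certain form governs mixed-state entanglement. Datta, Ganardi, Kondra and Streltsov \cite{datta} excluded finite complete sets of continuous and faithful monotones in non-trivial theories with free pure states. Kuramochi \cite{kuramochi} applied order dimension, as we do, and showed that the post-processing order of measurements needs infinitely many monotones. On separable state spaces, countably many suffice there.

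Daftuar and Klimesh \cite{DK} showed that trumping is not closed. This alone gives no bound on the number of discontinuous monotones. Additive monotones are classified in \cite{MPST}, whereas we allow arbitrary ones. Lastly, \cite{elkouss} gives finitely many \emph{sufficient} conditions for trumping, whose number depends on the pair of states. This is compatible with our results.

\section{Every R\'enyi inequality is needed}
\label{sec:klimesh}

We begin with a pair of distributions that fails exactly one inequality. We call a nested pair $p,q\in\PP$ \emph{tangent at $r$} if $G(s)\coloneqq F_s(q)-F_s(p)$ satisfies
\[
G(r)=0,\qquad G''(r)>0,\qquad G(s)>0\quad\text{for all }s\neq r.
\]
By Lemma \ref{lem:criterion}(a), such a pair satisfies $p\not\preceq_*q$.

\begin{theorem}
\label{thm:klimesh}
If $d$ is admissible, then for every $r\in\R$ there are $p,q\in\PP$, arbitrarily close to $d$, that are tangent at $r$. In particular, for each $n\geq4$, no proper subset of the inequalities in \eqref{eq:KT} characterizes trumping.
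\end{theorem}

\begin{proof}
We design $K_{p,q}$ first and recover $p$ and $q$ from it.

\emph{Step 1: three triangles.} Fix $a_1,\dots,a_4>0$. For $A,B>0$, let $k:\R\to\R$ be the function whose graph consists of three adjacent triangles and which vanishes elsewhere. From left to right, the triangles are:
\begin{itemize}[nosep]
\item one above the axis, with base $A$ and slopes $a_1,-a_2$;
\item one below the axis, with base $1$ and slopes $-a_2,a_3$;
\item one above the axis, with base $B$ and slopes $a_3,-a_4$.
\end{itemize}
Then $k$ has five kinks $y_1<\dots<y_5$, and
\[
k''=a_1\delta_{y_1}-(a_1+a_2)\delta_{y_2}+(a_2+a_3)\delta_{y_3}-(a_3+a_4)\delta_{y_4}+a_4\delta_{y_5}.
\]
If $d$ is uniform, take
\[
a_1=\dots=a_4=1/n,\qquad u=(y_2,y_2,y_4,y_4),\qquad v=(y_1,y_3,y_3,y_5).
\]
Otherwise, relabel $\Omega$ so that $d_1<d_2$, and take
\[
(a_1,\dots,a_4)=(d_1,d_2-d_1,d_1,d_3),\quad u=(y_4,y_2,y_4),\quad v=(y_1,y_3,y_5).
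\]
In both cases, $k''=\sum_id_i(\delta_{v_i}-\delta_{u_i})$. As $k$ has compact support, $\sum_id_iu_i=\sum_id_iv_i$. We translate $k$ so that this common value is zero, which gives $y_2<0<y_4$. We then pad $u$ and $v$ with zeros to length $n$. For small $\lambda>0$,
\[
p_i=d_i(1+\lambda u_i),\qquad q_i=d_i(1+\lambda v_i)
\]
is a nested pair in $\PP$ with $K_{p,q}(1+\lambda y)=\lambda k(y)$.

\emph{Step 2: a double zero at $r$.} By \eqref{eq:mellin},
\[
\Big(\frac{G(r)}{\lambda^2},\frac{G'(r)}{\lambda^3}\Big)
=\int k(y)(1+\lambda y)^{r-2}\Big(1,\frac{\log(1+\lambda y)}{\lambda}\Big)dy.
\]
This is a smooth function of $(A,B,\lambda)$, also across $\lambda=0$, where it equals $(\int k,\int yk)$. Let $\bar y$ be the abscissa of the centroid of the middle triangle. Then
\[
\int k=c_1A^2-c_2+c_3B^2,\qquad\int(y-\bar y)k=-M_1(A)+M_3(B).
\]
Here, the $c_j$ are positive constants and $M_1,M_3$ have the form $x\mapsto x^2(b+b'x)$ with $b,b'>0$. The second expression has opposite signs at the two ends of the quarter ellipse on which the first one vanishes. Hence, they have a common zero with $A,B>0$. Their Jacobian determinant there is
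\[
2c_1AM_3'(B)+2c_3BM_1'(A)>0.
\]
Since $\int yk=\int(y-\bar y)k+\bar y\int k$, the pair $(\int k,\int yk)$ also vanishes at this point and has the same determinant. For all small $\lambda>0$, the implicit function theorem gives nearby $A,B$ with $G(r)=G'(r)=0$. The resulting $p,q$ tend to $d$ as $\lambda\to0$.

\emph{Step 3: no other zero.} We use the classical sign-change argument for Chebyshev systems \cite{KS}. The function $K_{p,q}$ has the sign pattern $+,-,+$, with changes at some $x_1<x_2$. Let $\varphi:\R\to\R$ be strictly convex, and let $\bar\varphi$ be the affine function that agrees with it at $\log x_1$ and $\log x_2$. Then $(\varphi-\bar\varphi)(\log x)$ has the same sign pattern. Since $G(r)=G'(r)=0$,
\[
\int K_{p,q}(x)x^{r-2}\varphi(\log x)\,dx=\int K_{p,q}(x)x^{r-2}(\varphi-\bar\varphi)(\log x)\,dx>0.
\]
Taking $\varphi(y)=e^{(s-r)y}$ gives $G(s)>0$ for $s\neq r$. Taking $\varphi(y)=y^2$ gives $G''(r)>0$.
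\end{proof}

For trumping, the bound $n\geq4$ is sharp. If $n\leq3$, any set of orders $s$ that is unbounded in both directions suffices on $\PP$, since it compares the extreme ratios.

\section{No countable family of functions characterizes trumping}
\label{sec:continuum}

Theorem \ref{thm:klimesh} still leaves room for a shorter list of functions unrelated to the $F_s$. In order to exclude it, we let a tangent pair slide as in Section \ref{sec:example}. We include a depth parameter $\eta$ for later use.

\begin{lemma}
\label{lem:slide}
Let $d$ be admissible, $r\in\R$ and $U\subseteq\PP$ be an open neighbourhood of $d$. There are $\rho,c>0$ and distributions $p_{t,\eta},q_{t,\eta}\in U$, for $|t-r|\leq\rho$ and $0\leq\eta\leq\rho$, such that every pair $(p_{t,\eta},q_{t',\eta})$ is nested and
\begin{align}
F_t(p_{t,\eta})&=F_t(q_{t,\eta})+2\eta,\label{eq:diag}\\
F_s(p_{t,\eta})&<F_s(q_{t',\eta})\quad\text{whenever }c(s-t)^2+c(s-t')^2>2\eta.\label{eq:off}
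\end{align}
In particular, $p_{t,\eta}\preceq_*q_{t',\eta}$ if $c(t-t')^2>4\eta$.
\end{lemma}

\begin{proof}
We start with two observations.

First, let $(p,q)$ be tangent at $r$ and $\beta>0$. Then every pair $(p',q')$ close enough to $(p,q)$ is nested and satisfies
\begin{equation}
\label{eq:far}
F_s(p')<F_s(q')\quad\text{for }|s-r|\geq\beta.
\end{equation}
Indeed, for $s>1$, the sum in \eqref{eq:F} is at most $(\max_ip'_i/d_i)^s$ for $p'$ and at least $(\min_id_i)(\max_iq'_i/d_i)^s$ for $q'$. This gives \eqref{eq:far} for large $s$, uniformly near $(p,q)$. The smallest ratios do the same for large $-s$, and the remaining $s$ form a compact set.

Second, the map $p\mapsto(F_r(p),\partial_rF_r(p))$ is a submersion at every $p\in\PP$ with at least three distinct ratios. Otherwise, by \eqref{eq:F}, there would be $(a,b)\neq0$ such that $y\mapsto\int_1^y(a+b\log x)x^{r-2}dx$ takes the same value at all ratios of $p$. By Rolle's theorem, $a+b\log x$ would then have two zeros.

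Now take a pair $p,q\in U$ from the proof of Theorem \ref{thm:klimesh}. There, $q$ has at least three distinct ratios. Perturb $p$ slightly so that the same holds for it, and use the submersion property at $q$ to restore $G(r)=G'(r)=0$. The new pair is still tangent at $r$, since $G''$ stays positive on a fixed interval around $r$ and \eqref{eq:far} holds outside it. We denote it again by $(p,q)$.

Let $\zeta$ be the second-order Taylor polynomial at $r$ of $s\mapsto\frac12(F_s(p)+F_s(q))$, and let $c=G''(r)/8$. Choose $\beta>0$ and neighbourhoods of $p$ and $q$ in $U$ on which
\[
\partial_s^2F_s(p')\leq\zeta''-2c,\qquad\partial_s^2F_s(q')\geq\zeta''+2c\qquad(|s-r|\leq\beta).
\]
Shrink the neighbourhoods so that the first observation applies. By the implicit function theorem, there is $\rho\in(0,\beta)$ such that, for $|t-r|\leq\rho$ and $0\leq\eta\leq\rho$, they contain solutions of
\[
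F_t(p_{t,\eta})=\zeta(t)+\eta,\qquad F_t(q_{t,\eta})=\zeta(t)-\eta,
\]
\[
\partial_sF_s(p_{t,\eta})\big|_{s=t}=\partial_sF_s(q_{t,\eta})\big|_{s=t}=\zeta'(t).
\]
This gives \eqref{eq:diag}. For $|s-r|\leq\beta$, Taylor's formula yields
\[
F_s(p_{t,\eta})\leq\zeta(s)+\eta-c(s-t)^2,\qquad F_s(q_{t',\eta})\geq\zeta(s)-\eta+c(s-t')^2.
\]
Together with \eqref{eq:far}, this proves \eqref{eq:off}. The last claim follows from Lemma \ref{lem:criterion}(b), since $(s-t)^2+(s-t')^2\geq(t-t')^2/2$.
\end{proof}

We can now answer the question in \cite{HBG}.

\begin{theorem}
\label{thm:continuum}
If $d$ is admissible, then both the smallest multi-utility and the smallest family of second laws for $(\PO,\preceq_*)$ have the cardinality of the continuum. The same holds on every neighbourhood of $d$. In particular, trumping has no countable family of second laws if $n\geq4$.
\end{theorem}

\begin{proof}
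Take $\eta=0$ in Lemma \ref{lem:slide}. Then $p_{t,0}\preceq_*q_{t',0}$ for all $t\neq t'$. On the other hand, $F_s(q_{t,0})-F_s(p_{t,0})$ vanishes at $s=t$ and nowhere else, so $p_{t,0}\not\preceq_*q_{t,0}$ by Lemma \ref{lem:criterion}(a). For each $t\in[r-\rho,r+\rho]$, a multi-utility must thus contain some $g$ with $g(p_{t,0})>g(q_{t,0})$. By Lemma \ref{lem:standard}, these functions are pairwise distinct.

Conversely, let $I_z$ be the indicator function of $\{p:z\preceq_*p\}$. The family $(I_z)_{z\in\PO}$ is a multi-utility. As in \cite{ABZ}, adding a strict monotone turns it into the family of second laws $(-F_2-mI_z)_{z\in\PO,\,m\in\mathbb N}$. Both families have the cardinality of the continuum.
\end{proof}

Lemma \ref{lem:standard} does not use that $g$ is real-valued. The lower bound therefore also holds for monotones with values in arbitrary totally ordered sets, that is, for the Dushnik--Miller dimension.

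\section{At finite accuracy, \texorpdfstring{$\sqrt{N\log N/\eps}$}{sqrt(N log N/eps)} second laws are needed}
\label{sec:accuracy}

In this section, $d$ is uniform. We measure accuracy by work, in the spirit of \cite{brandao,gour15}. Let $\omega_a$ be the uniform distribution on $a$ points, padded with zeros when necessary. Resetting a register from $\omega_a$ to $\omega_b$, with $a>b$, costs work $kT\log(a/b)$. In units of $kT$, the work needed for the catalytic transition from $q\in\PP$ to $p\in\PP$ is thus
\begin{align*}
W(p,q)&\coloneqq\inf\{\log(a/b):a>b,\ p\otimes\omega_a\preceq_Tq\otimes\omega_b\}\\
&\phantom{:}=\max_{0\leq\alpha\leq\infty}\big[H_\alpha(q)-H_\alpha(p)\big].
\end{align*}
The equality follows from \eqref{eq:KT}, because $q\otimes\omega_b$ has zero entries and $H_0(p)=H_0(q)$.

\begin{defi}
A non-empty family $(g_i)_{i\in I}$ of monotones for trumping on $\mathcal S\subseteq\PP$ is \emph{$\eps$-complete} if, for $p,q\in\mathcal S$, the inequalities $g_i(p)\leq g_i(q)$, $i\in I$, imply $W(p,q)\leq\eps$. We denote the smallest size of such a family by $\nu(\mathcal S,\eps)$.
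\end{defi}

Fix $\kappa>1$, and let $\mathcal S_N$ be the set of distributions on $\{0,1\}^N$ whose entries are all at least $2^{-\kappa N}$. This set contains the Gibbs distribution of every energy function on $N$ spins whose range is at most $(\kappa-1)NkT\log2$.

\begin{theorem}
\label{thm:accuracy}
There are $c_\kappa,C_\kappa>0$ such that, for all $N\geq2$ and $0<\eps\leq1$,
\[
c_\kappa\sqrt{\frac{N\log N}{\eps}}\leq\nu(\mathcal S_N,\eps)\leq C_\kappa\sqrt{\frac{N\log N}{\eps}}.
\]
The upper bound is attained by continuous strict monotones.
\end{theorem}

We prove the two bounds in turn.

\subsection{Envelopes of R\'enyi entropies}

The exponent $1/2$ is the one in Dudley's approximation of plane convex sets \cite{dudley}. In order to get the right dependence on $N$ as well, we use functionals that each inspect a whole range of R\'enyi orders.

\begin{lemma}
\label{lem:envelope}
Let $L,\eps>0$, $R\geq2$ and $\sigma_0=L/\log R$. Let $\mathcal C$ consist of the continuous, convex, non-increasing functions $f:[1,R]\to[-L,L]$ that are differentiable on $(1,R)$ with $u|f'(u)|\leq2L$. For $\theta\in\R$, let
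\[
\gamma_\theta(f)\coloneqq\min_{1\leq u\leq R}\frac{f(u)-\sigma_0\log u-\theta}{u^2}.
\]
There is a set $\Theta$ of at most $1+10\sqrt{L\log R/\eps}$ numbers with the following property. If $f,g\in\mathcal C$ and $\max(f-g)>\eps$, then $\gamma_\theta(f)>\gamma_\theta(g)+\eps/(2R^2)$ for some $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Let $h=\frac12\sqrt{\sigma_0\eps}$ and $\Theta=(-2L+h\mathbb Z)\cap[-2L,3L]$. Take $u_0\in(1,R)$ with $f(u_0)>g(u_0)+\eps$. The function $\tilde f(u)=f(u)-\sigma_0\log u$ is convex, and
\[
y\coloneqq\tilde f(u_0)\in[-2L,L],\qquad\sigma\coloneqq-u_0\tilde f'(u_0)\in[\sigma_0,4L].
\]
We can therefore choose $\theta\in\Theta$ such that $b\coloneqq\theta-y$ lies in $[\sigma/2-h,\sigma/2]$. Convexity gives $\tilde f(u)\geq y-\sigma(u/u_0-1)$. Writing $x=u_0/u$, we obtain
\[
u_0^2\gamma_\theta(f)\geq\min_{x\in\R}\big[(\sigma-b)x^2-\sigma x\big]=-b-\frac{(\sigma-2b)^2}{4(\sigma-b)}\geq-b-\frac{4h^2}{2\sigma}\geq-b-\frac\eps2.
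\]
On the other hand, evaluating at $u_0$ gives $u_0^2\gamma_\theta(g)<-b-\eps$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:accuracy}]
Let $L=\kappa N\log2>1$ and $R=L+1$. For $p\in\mathcal S_N$, let $\psi(t)=\log\sum_ip_i^{1+t}$, so that $H_{1+t}(p)=-\psi(t)/t$. The derivatives of $\psi$ are the cumulants of $\log p_i\in[-L,0]$ under the distribution $p^{(t)}\propto p^{1+t}$. Hence, $-L\leq\psi'\leq0$, $\psi''\geq0$ and $|\psi'''|\leq L^3$. Moreover,
\begin{equation}
\label{eq:tilt}
0\leq t\psi'(t)-\psi(t)=D_{\mathrm{KL}}(p^{(t)}\|p)\leq\min\{L,|t|L\}.
\end{equation}
The first upper bound holds because $p_i\geq e^{-L}$, and the second because both $\psi'(t)$ and $\psi(t)/t$ lie in $[-L,0]$. We cover the orders $\alpha=1+t$ by three ranges.

For $0\leq\alpha\leq1-1/R$, let $u=-1/t\in[1,R]$ and $f_p(u)=H_\alpha(p)=u\psi(-1/u)$. This function is convex, being a perspective of $\psi$, and its derivative is $\psi(t)-t\psi'(t)$. By \eqref{eq:tilt}, $f_p\in\mathcal C$. We take the functions $p\mapsto-\gamma_\theta(f_p)$, $\theta\in\Theta$.

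For $1+1/L\leq\alpha\leq\infty$, let $u=1+1/t\in[1,R]$ and $\hat f_p(u)=-H_\alpha(p)=(u-1)\psi(1/(u-1))$. This function is again convex with derivative $\psi(t)-t\psi'(t)$, and \eqref{eq:tilt} gives $\hat f_p\in\mathcal C$. We take the functions $p\mapsto\gamma_\theta(\hat f_p)$, $\theta\in\Theta$.

For $|\alpha-1|\leq1/L$, we take $-H_\alpha$ at the points of a grid that contains both endpoints and has mesh at most $\sqrt{\eps/L^3}$. This needs at most $2+2\sqrt{L/\eps}$ points. From $H_{1+t}=-\int_0^1\psi'(\xi t)\,d\xi$, we get $|\partial_\alpha^2H_\alpha|\leq L^3/3$. Thus, $H_\alpha(q)-H_\alpha(p)$ differs by at most $\eps/8$ from its piecewise linear interpolation.

In total, we have $O(\sqrt{L\log R/\eps})$ continuous functions. They are monotones, since each $-H_\alpha$ is one and $\gamma_\theta$ preserves the pointwise order. If $W(p,q)>\eps$, then $H_\alpha(q)>H_\alpha(p)+\eps$ in one of the three ranges, so one of our functions satisfies $g(p)>g(q)+\eps/(2R^2)$. Lastly, we subtract $\eps H_1/(4R^2L)$ from every function. This makes them strict by \eqref{eq:KT} and preserves $g(p)>g(q)$.
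\end{proof}

\subsection{Sliding at many scales}

The factor $\log N$ comes from orders close to $1$, where each scale of $\alpha-1$ carries its own family of sliding pairs. We first construct the family for one scale $1/\ell$.

Split $\{0,1\}^{3\ell}$ into four blocks of sizes $n_0=1$ and $n_a=2^{a\ell}-2^{(a-1)\ell}$, $a=1,2,3$. Given a distribution $w=(w_0,\dots,w_3)$, let $w^{[\ell]}$ spread the mass $w_a$ uniformly over block $a$. Let $z=(\frac14,\frac14,\frac14,\frac14)$.

\begin{lemma}
\label{lem:block}
There are $\ell_0,\rho,c>0$, with $\rho<\frac12$, such that the following holds for all $\ell\geq\ell_0$, $|s-1|\leq\rho$ and $0\leq\eta\leq\rho$. There are distributions $x^+,x^-$ on $\{0,1\}^{3\ell}$, with entries at least $2^{-3\ell}/16$, such that, writing
\[
\Delta^\pm(\alpha)=\pm\big(H_\alpha(z^{[\ell]})-H_\alpha(x^\pm)\big),\qquad\tau=\ell(\alpha-1),
\]
\begin{enumerate}[label=(\alph*)]
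\item $\Delta^\pm(\alpha)\geq\ell\big(c(\tau-s)^2-\eta\big)$ for $\tau\in[\frac12,\frac32]$, with equality at $\tau=s$;
\item $\Delta^\pm(\alpha)\geq c$ for all other $\alpha\geq1$;
\item $F_\alpha(x^-)<F_\alpha(z^{[\ell]})<F_\alpha(x^+)$ for all real $\alpha\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function
\[
h_\ell(w,\tau)\coloneqq\frac1\ell H_{1+\tau/\ell}(w^{[\ell]})=-\frac1\tau\log\sum_aw_a^{1+\tau/\ell}n_a^{-\tau/\ell}
\]
depends smoothly on $w$, $\tau$ and the parameters $1/\ell$ and $(\log n_a)/\ell$. As $\ell\to\infty$, it thus converges, locally uniformly with all derivatives, to
\[
h(w,\tau)=-\frac1\tau\log\sum_aw_a2^{-a\tau}.
\]
Let $w^\pm=z\pm(1,-5,8,-4)/64$. With $y=2^{-\tau}$, we have
\[
\phi^\pm(\tau)\coloneqq\pm\big(h(z,\tau)-h(w^\pm,\tau)\big)=\pm\frac1\tau\log\Big(1\pm\frac{(1-y)(1-2y)^2}{16(1+y+y^2+y^3)}\Big).
\]
These two functions have a non-degenerate double zero at $\tau=1$ and are positive elsewhere, including at $\tau=0$. We will take $x^\pm=w^{[\ell]}$ for some $w$ near $w^\pm$.

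\emph{Large $|\tau|$.} Fix $c_0>0$ and neighbourhoods $V^\pm$ of $w^\pm$ on which all $w_a\geq1/16$ and on which $\lambda_a\coloneqq\pm\log(4w_a)$ satisfies $\lambda_0\geq c_0$ and $\lambda_3\leq-c_0$. Note that $|\lambda_a|\leq\log4$. Let $Z_\alpha(w)=\sum_aw_a^\alpha n_a^{1-\alpha}$. Differentiating along the path $w_a(\xi)=z_a^{1-\xi}w_a^\xi$ gives
\[
\pm\log\frac{Z_\alpha(w)}{Z_\alpha(z)}=\alpha\Lambda,\qquad\Lambda\coloneqq\int_0^1\sum_a\pi_a(\xi)\lambda_a\,d\xi,
\]
where $\pi(\xi)$ is the distribution with $\pi_a(\xi)\propto w_a(\xi)\big(w_a(\xi)/n_a\big)^{\tau/\ell}$.

For large $\ell$, the quantity $w_a(\xi)/n_a$ drops by a factor of at least $2^{\ell/2}$ from $a$ to $a+1$. Hence, $\pi(\xi)$ concentrates on $a=0$ as $\tau\to\infty$ and on $a=3$ as $\tau\to-\infty$, uniformly in $\ell$, $w$ and $\xi$. There is thus a constant $T\geq2$ such that $\Lambda\geq c_0/2$ for $\tau\geq T$ and $\Lambda\leq-c_0/2$ for $\tau\leq-T$.

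For $\tau\geq T$, we get $\Delta^\pm(\alpha)=\alpha\Lambda/(\alpha-1)\geq c_0/2$. For $\tau\leq-T$, we have
\[
\pm\big(F_\alpha(x^\pm)-F_\alpha(z^{[\ell]})\big)=2^{3\ell(\alpha-1)}\,\bar Z\,\frac{\Lambda}{\alpha-1}>0,
\]
where $\bar Z$ is the logarithmic mean of $Z_\alpha(w)$ and $Z_\alpha(z)$. This identity extends to $\alpha=0$ by continuity.

\emph{Bounded $\tau$.} Let $\phi_{\ell,w}(\tau)=\pm(h_\ell(z,\tau)-h_\ell(w,\tau))$, so that $\Delta^\pm=\ell\phi_{\ell,w}$. By shrinking $V^\pm$ and taking $\ell_0>T$ large, we make $\phi_{\ell,w}$ as close as we wish to $\phi^\pm$ in $C^2[-T,T]$. We can thus find $\beta\in(0,\frac12)$ and $c\in(0,c_0/2]$ such that, for $w\in V^\pm$ and $\ell\geq\ell_0$,
\[
\phi_{\ell,w}''\geq2c\ \text{ on }[1-\beta,1+\beta],\qquad\phi_{\ell,w}\geq c\ \text{ on the rest of }[-T,T].
\]
Since $\alpha>0$ on this range, (b) and (c) follow.

The map $w\mapsto(h(w,1),\partial_\tau h(w,1))$ is a submersion, because the vectors $(1)_a$, $(2^{-a})_a$ and $(a2^{-a})_a$ are linearly independent. We apply the implicit function theorem with the parameters $s$, $\eta$, $1/\ell$ and $(\log n_a)/\ell$. For some $\rho<\beta$ and a possibly larger $\ell_0$, it gives $w\in V^\pm$ with $\phi_{\ell,w}(s)=-\eta$ and $\phi_{\ell,w}'(s)=0$. Now (a) follows from Taylor's formula if $|\tau-1|\leq\beta$, and from $(\tau-s)^2\leq1$ otherwise.
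\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:accuracy}]
By Lemma \ref{lem:standard}, it suffices to find enough pairs $P_i,Q_i\in\mathcal S_N$ with $W(P_i,Q_i)>\eps$ and $P_i\preceq_TQ_j$ for $i\neq j$.

Suppose first that $N$ is bounded. Apply Lemma \ref{lem:slide} with $n=4$, $r=2$, $U\subseteq\mathcal S_2$ and $\rho\leq\frac12$, and tensor all distributions with $\omega_{2^{N-2}}$. By \eqref{eq:H} and \eqref{eq:diag}, $W(p_{t,\eta},q_{t,\eta})>c'\eta$ for $\eta>0$ and some constant $c'>0$. For small $\eps$, take $\eta=\eps/c'$. We can then choose of order $\eps^{-1/2}$ values of $t$ with $c(t-t')^2>4\eta$. As $\nu\geq1$ for all $\eps$, this proves the bound for bounded $N$.

Now let $N$ be large, and take the constants from Lemma \ref{lem:block}. Increase $\ell_0$ so that $2^{-3\ell}/16\geq2^{-3\kappa\ell}$ for $\ell\geq\ell_0$. Let $\ell_1,\dots,\ell_m$ be the powers of $4$ in $[\ell_0,\sqrt N]$. Then $m$ is of order $\log N$, and the windows
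\[
I_k=\Big[1+\frac1{2\ell_k},\,1+\frac3{2\ell_k}\Big]
\]
are disjoint. Let $N_k=\lfloor N/(3m\ell_k)\rfloor$ and $\eta_k=\eps/(N_k\ell_k)$. If $N$ exceeds a threshold that depends only on $\kappa$, then
\[
cN_k>1,\qquad\eta_k\leq6m\eps/N\leq\rho.
\]
Choose a set $J\subseteq[1-\rho,1+\rho]$ of order $\sqrt{N/(m\eps)}$ points such that $c(s-s')^2>24m\eps/N$ for distinct $s,s'\in J$.

Let $X$ be the tensor product of $N_k$ copies of $z^{[\ell_k]}$ for each $k$ and of the uniform distribution on the remaining spins. For $k\leq m$ and $s\in J$, take $x^\pm$ and $\Delta^\pm_{k,s}$ from Lemma \ref{lem:block} with parameters $(\ell_k,s,\eta_k)$. Replace all copies of $z^{[\ell_k]}$ in $X$ by $x^-$ to obtain $P_{k,s}$, and by $x^+$ to obtain $Q_{k,s}$. Both lie in $\mathcal S_N$. By additivity,
\begin{equation}
\label{eq:sum}
H_\alpha(P_{k,s})-H_\alpha(Q_{j,s'})=N_k\Delta^-_{k,s}(\alpha)+N_j\Delta^+_{j,s'}(\alpha).
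\end{equation}
If $(k,s)=(j,s')$, this equals $-2\eps$ at $\alpha=1+s/\ell_k$. Hence, $W(P_{k,s},Q_{k,s})>\eps$.

If $(k,s)\neq(j,s')$, we claim that \eqref{eq:sum} is positive for all $\alpha\geq1$. Each term is at least $-\eps\geq-1$ inside its window and greater than $1$ outside it. This settles all cases except $k=j$ and $\alpha\in I_k$. In that case, the sum is at least $N_k\ell_k\big(c(s-s')^2/2-2\eta_k\big)>0$.

For $\alpha\leq1$, part (c) of Lemma \ref{lem:block} gives $F_\alpha(P_{k,s})<F_\alpha(X)<F_\alpha(Q_{j,s'})$, because $F_\alpha$ of a product is strictly increasing in $F_\alpha$ of each factor. Thus, $P_{k,s}\preceq_TQ_{j,s'}$ by \eqref{eq:KT}. The number of pairs is $m|J|$, which is of order $\sqrt{N\log N/\eps}$.
\end{proof}

\subsection{Arbitrarily small probabilities}

Theorem \ref{thm:accuracy} needs some lower bound on the probabilities. Without one, the count at fixed accuracy becomes linear in the number of spins.

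\begin{proposition}
For fixed $\eps>0$, we have $\nu(\PP,\eps)=\eps^{-1}\log n+O(1)$ as $n\to\infty$.
\end{proposition}

\begin{proof}
For $1\leq j\leq\eps^{-1}\log n$, consider the monotone
\[
g_j(p)=-\max\{\arctan\alpha:\ 0\leq\alpha\leq\infty,\ H_\alpha(p)\geq j\eps\}.
\]
If $W(p,q)>\eps$, then $H_\alpha(p)<j\eps<H_\alpha(q)$ for some $\alpha$ and $j$. Since $H_\alpha$ is continuous and non-increasing in $\alpha$, we get $g_j(p)>g_j(q)$.

Conversely, let $k_0=1$ and $k_j=\lfloor e^\eps k_{j-1}\rfloor+1$. As $k_j\leq e^{j\eps}/(1-e^{-\eps})$, the largest $m$ with $k_m\leq n$ is at least $\eps^{-1}\log n-O(1)$. For large $M$, let $a_j=\exp(-M^{2j})$ and $b_j=\exp(-M^{2j+1})$. For $1\leq j\leq m$, define two distributions.
\begin{itemize}[nosep]
\item $Q_j$ has entries $a_j$ in positions $2,\dots,k_j$, entries $a_{m+1}$ after them, and the remaining mass in position $1$.
\item $P_j$ has entries $b_j$ after position $k_{j-1}$, and equal entries up to it.
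\end{itemize}
Both are non-increasing. If $i\neq j$, then $P_i$ is at least $Q_j$ in every position but the first, so $Q_j$ majorizes $P_i$. At $\alpha=M^{-2j-1/2}$, the difference $H_\alpha(Q_j)-H_\alpha(P_j)$ tends to $\log(k_j/k_{j-1})>\eps$ as $M\to\infty$. Lemma \ref{lem:standard} gives $\nu\geq m$.
\end{proof}

\section{Without a catalyst, one monotone is needed per subset sum}
\label{sec:thermo}

The smallest multi-utility for $\preceq_d$ is known to have $n-1$ members if $d$ is uniform \cite{HBG2}, and two members if $n=2$ and $d$ is not uniform \cite[Proposition 1]{HBG}. Both are instances of one formula. Let $d(A)=\sum_{i\in A}d_i$ and
\[
\Sigma_d\coloneqq\{d(A):\emptyset\neq A\subsetneq\Omega\}.
\]

\begin{theorem}
\label{thm:thermo}
If $n\geq2$ and $d\in\PP$, then the smallest multi-utility for $(\PO,\preceq_d)$ has exactly $|\Sigma_d|$ members. For $d$ outside a finite union of hyperplanes, this number is $2^n-2$.
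\end{theorem}

\begin{proof}
The Lorenz curve $\mathcal L_p$ is the concave function on $[0,1]$ that starts at $0$ and has, for each $i$, a segment of width $d_i$ and slope $p_i/d_i$. We have $p\preceq_dq$ if and only if $\mathcal L_p\leq\mathcal L_q$ \cite{ruch,HO}. All kinks lie in $\Sigma_d$, so the values at these points form a multi-utility (cf.\ \cite{cones}).

For the lower bound, the case $n=2$ is covered by the results just quoted. Let $n\geq3$ and $d_1\leq d_2\leq\dots\leq d_n$, so that $d_2<\frac12$ and $\Sigma_d\subseteq[d_1,1-d_1]$. Call a concave piecewise linear function $\Gamma$ \emph{realizable} if it vanishes at $0$ and $1$ and has kinks only at $d(A)$ and $d(B)$ for some $A\subseteq B\subseteq\Omega$. In this case, $x+\lambda\Gamma(x)$ is a Lorenz curve for all small $\lambda>0$: take its slopes as the ratios on $A$, $B\setminus A$ and $\Omega\setminus B$. By Lemma \ref{lem:standard}, it suffices to find realizable functions $\Gamma^-_t,\Gamma^+_t$, for $t\in\Sigma_d$, such that $\Gamma^-_s\leq\Gamma^+_t$ if and only if $s\neq t$.

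Let $\zeta_0$ equal $x(1-x)$ on $[d_2,1-d_2]$, vanish at $0$ and $1$, and be affine on the two remaining intervals. For $\mu>0$, the function $\zeta(x)=\zeta_0(x)+\mu x(1-x)$ is strictly concave.

For $t\in\Sigma_d$ with $t\leq\frac12$, let $\Gamma^+_t$ agree on $[d_1,1-d_2]$ with the right tangent line of $\zeta$ at $t$, vanish at $0$ and $1$, and be affine on the two remaining intervals. It is concave, since the tangent line is non-negative at $0$ and $1$. It is realizable with $A=\{1\}$ and $B=\Omega\setminus\{2\}$. We claim that, for small $\mu>0$,
\begin{equation}
\label{eq:touch}
\Gamma^+_t(t)=\zeta(t),\qquad\Gamma^+_t(s)>\zeta(s)\quad\text{for }s\in\Sigma_d\setminus\{t\}.
\end{equation}
For $s\leq1-d_2$, this is strict concavity. For $s>1-d_2$, consider first $\mu=0$. Since $\zeta_0$ is not affine on $[t,1-d_2]$, we have $\Gamma^+_t>\zeta_0$ at $1-d_2$ and hence on $[1-d_2,1)$. The finitely many strict inequalities that we need persist for small $\mu>0$.

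For $t>\frac12$, let $\Gamma^+_t(x)=\Gamma^+_{1-t}(1-x)$. This function is realizable with $A=\{2\}$ and $B=\Omega\setminus\{1\}$. It satisfies \eqref{eq:touch}, because $\zeta$ and $\Sigma_d$ are symmetric about $\frac12$.

Lastly, let $\Gamma^-_s$ be the tent over $[0,1]$ with apex $(s,\zeta(s)+\eta)$, where $\eta>0$ is smaller than all gaps in the inequalities \eqref{eq:touch}. It is realizable. It lies below the concave function $\Gamma^+_t$ if and only if its apex does, that is, if and only if $s\neq t$.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Entanglement, thermodynamics and statistics}

A bipartite pure state with Schmidt vector $p$ can be converted into one with Schmidt vector $q$, by local operations, classical communication and a pure catalyst, if and only if $p\preceq_Tq$ \cite{nielsen,JP}. For local dimension four, three monotones decide exact conversion without a catalyst. By Theorem \ref{thm:continuum}, no countable collection of entanglement measures decides it with one.

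Similarly, take the energy-diagonal states of a three-level system with generic energies. By Theorems \ref{thm:thermo} and \ref{thm:continuum}, thermo-majorization needs exactly six monotones, and its catalytic version needs continuum many.

In statistics, a pair $(p,d)$ is an experiment for testing two hypotheses. By Theorem \ref{thm:continuum}, no countable family of information indices characterizes Blackwell dominance in large samples, even among experiments with three outcomes.

\subsection{Non-strict second laws}

The second laws are often stated with non-strict inequalities, which corresponds to tolerating an arbitrarily small error in the final state \cite{brandao}. On $\PP$, write $p\preceq_Fq$ if $F_s(p)\leq F_s(q)$ for all $s\in\R$. This relaxation makes the list countable, but no choice of functions makes it finite.

\begin{corollary}
If $d$ is admissible, then the smallest multi-utility for $(\PP,\preceq_F)$ is countably infinite. Moreover, $(F_s)_{s\in D}$ is a multi-utility if and only if $D$ is dense in $\R$.
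\end{corollary}

\begin{proof}
A dense set suffices by continuity. If $D$ misses an interval around $r$, take $p_{r,\eta},q_{r,\eta}$ from Lemma \ref{lem:slide} with small $\eta>0$. This pair satisfies all inequalities indexed by $D$ by \eqref{eq:off}, and violates the one at $r$ by \eqref{eq:diag}.

Given $m$, choose $m$ distinct values $t\in[r-\rho,r+\rho]$. Then choose $\eta>0$ so small that $c(t-t')^2>4\eta$ for any two of them. We obtain $p_{t,\eta}\preceq_Fq_{t',\eta}$ if and only if $t\neq t'$. By Lemma \ref{lem:standard}, every multi-utility has at least $m$ members.
\end{proof}

\section{Conclusion}

For distributions on a finite set with a reference of full support, there are only two possibilities. Either catalysts are useless and at most two monotones decide every transition, or exact catalysis needs continuum many monotones and every single R\'enyi inequality. The length of the known list of second laws is therefore a property of the order itself. At finite accuracy, the list becomes short: for $N$ spins with probabilities at least $2^{-\kappa N}$, the optimal number for trumping is of order $\sqrt{N\log N/\eps}$, although the state has $2^N-1$ parameters.

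Our sharp bound at finite accuracy concerns a uniform reference distribution and accuracy measured by work. We have not determined the corresponding counts for errors in trace distance or for quantum states with coherence between energy levels.

\end{document}
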